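# Watched Multipliers and the Cost of Relaxed Consistency for Constrained Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cost based filtering for 0-1 knapsack problems with $n$ items, $d$ linear constraints, integer data of $L$ bits, and possibly further rules. Relaxed consistency requires that every value refuted by some Lagrange multiplier is removed, repeatedly, until nothing changes. For fixed $d$ and a fixed incumbent, we show that it suffices to watch $O(1)$ multipliers per value and to exchange them $O(L)$ times on an entire branch of the search tree. Without further rules, this gives total time $O(n^{2-2/(d+1)+\varepsilon}L^2)$ per branch, and a randomized variant takes time $n^2\,\mathrm{poly}(d,L)$ for arbitrary $d$. With a network flow rule, fixed $d$ and polynomially bounded data, the time is $n^{2+o(1)}$. The direct method is cubic in $n$.

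Under the Orthogonal Vectors Hypothesis, the exponent 2 is optimal in both quadratic bounds, even for a single filtering pass. For network rules this holds already for one knapsack constraint on non-overlapping intervals. For fixed $d$ and no further rules, a single pass is equivalent, up to factors $\mathrm{poly}(L)$, to offline halfspace range counting in $\mathbb R^d$.

**Keywords:** constraint programming, constrained knapsack problems, relaxed consistency, Lagrangian relaxation, fine-grained complexity.

## 1 Introduction

Fahle and Sellmann [10] call an optimization constraint relaxed consistent if no single assignment makes its bound drop to the incumbent value. For one knapsack constraint they found that, after sorting, all $2n$ assignments can be tested in the time needed for one bound. Their target, however, was the knapsack problem with additional constraints. For that problem they either drop the additional constraints from the bound or suggest moving them into the objective with Lagrange multipliers.

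One multiplier vector does not capture the strength of the combined relaxation, because different values are refuted by different multipliers [24]. Each removal also changes the relaxation and may enable further removals. We ask what it costs to use all multipliers and to follow the removals to their end.

### 1.1 Constrained Knapsack Problems

**Definition 1.1** *Let $p\in\mathbb Z^n$, $W\in\mathbb Z^{d\times n}$ and $C\in\mathbb Z^d$ with $d\ge1$. Let $X\subseteq\{0,1\}^n$ be the set of selections that obey all further rules. The Constrained Knapsack Problem (CKP) is*
$$\text{maximize } p\cdot x,\qquad Wx\le C,\quad x\in X .$$

We write $B\in\mathbb Z$ for the incumbent value. The number $L\ge1$ is chosen so that $n$, $d$ and the absolute values of all data, including $B$, are at most $2^L$. Running times count arithmetic operations and comparisons. When $d$ is fixed, hidden constants may depend on it.

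### 1.2 Applications

#### 1.2.1 Additional Linear Constraints

If $X=\{0,1\}^n$, we say that there are *no further rules*. This case contains the multidimensional knapsack problem and cutting patterns with linear side constraints. Since $W$ may have negative entries, it contains every 0-1 linear program with $d$ rows.

#### 1.2.2 Network Rules

A *network rule* consists of a directed graph with $O(n)$ unit capacity arcs and integer node demands. The items are $n$ of the arcs, and $X$ consists of the restrictions of the feasible 0-1 flows to these arcs. Examples are assignments and paths in acyclic graphs.

The *Automatic Recording Problem* (ARP), the first application named in [10], is of this type. Its items are half-open time intervals, $d=1$, and $X$ consists of the selections without overlap. In the network, one unit of flow travels from the first endpoint to the last, along the intervals and along idle arcs between consecutive endpoints.

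### 1.3 Filtering vs. Bounding

In the settings of Table 1, one bound takes time nearly linear in $n$. Testing every value separately is therefore quadratic, and repeating this after each fixing is cubic. For $d\ge2$, and for network rules, we know of no better published guarantee.

| Rules | $d$ | One bound | Entire branch | One filtering pass |
|---|---|---|---|---|
| none | fixed | $n\,\mathrm{poly}(L)$ | $O(n^{2-2/(d+1)+\varepsilon}L^2)$ | equivalent to range counting in $\mathbb R^d$ |
| none | arbitrary | $n\,\mathrm{poly}(d,L)$ | $n^2\,\mathrm{poly}(d,L)$, randomized | not $n^{2-\varepsilon}\,\mathrm{poly}(d,L)$ under OVH |
| network, $L=O(\log n)$ | fixed | $n^{1+o(1)}$ | $n^{2+o(1)}$ | not $O(n^{2-\varepsilon})$ under OVH, even for the ARP |

Table 1: Results, for a fixed incumbent. OVH is the Orthogonal Vectors Hypothesis.

For example, with two knapsack constraints and polynomially bounded data, an entire branch costs $O(n^{4/3+\varepsilon})$. In the last two rows, the exponent of $n$ is determined under OVH. There, filtering is harder than bounding by a factor of nearly $n$, while iterating to the fixpoint along a whole branch does not raise the exponent further.

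Section 2 fixes the notions and reviews earlier work. Section 3 develops the algorithms, and Section 4 the lower bounds. Section 5 concludes.

## 2 Preliminaries

### 2.1 Relaxed Consistency

Let $D=D_1\times\dots\times D_n$ be the current domains, and let $D[x_i=v]$ result from replacing $D_i$ by $\{v\}$. Our bound is
$$U(D):=\big\lfloor\max\{p\cdot x \mid x\in\operatorname{conv}(X\cap D),\ Wx\le C\}\big\rfloor ,$$
where $\max\emptyset=-\infty$. By duality, this is the best Lagrangian bound obtainable by relaxing $Wx\le C$. In the settings of Section 1.2 it is the linear programming (LP) bound. For a single knapsack constraint it is the bound $U_1$ of [10].

**Definition 2.1** (after [10]) *A value $v\in D_i$ is* supported *if $U(D[x_i=v])>B$. The domains are* relaxed consistent *if all their values are supported. A* filtering pass *lists the unsupported values of given domains.*

### 2.2 Variable Fixing along a Branch

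Since $U$ is monotone in $D$, repeated removal of unsupported values has a unique outcome: either failure, or the largest relaxed consistent subdomains.

On a *branch*, we start from $\{0,1\}^n$ with $B$ fixed. The search and the other constraints remove values online. Initially and after each removal, we must establish relaxed consistency or report failure. A branch has at most $n$ fixings. Our time bounds are totals for a branch, including initialization. If the state is restored on backtracking, they apply to each root-to-leaf path.

It suffices to follow at most $2n+1$ *tests*: the domain $D$ itself, and $D[x_i=v]$ for every free variable $i$ and $v\in\{0,1\}$. A test *fails* when its bound is at most $B$. The two tests of a variable are dropped when it is fixed. The domain of each test only shrinks.

### 2.3 Upper Bounds and Multipliers

We attach to each domain a convex set of multipliers that is bounded exactly if $U(D)>B$. Put $m:=d+1$ and
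$$y(x):=(p\cdot x-B-1,\ C-Wx)\in\mathbb Z^m,\qquad h_D(\lambda):=\max_{x\in X\cap D}\lambda\cdot y(x).$$
The entries of $y(x)$ are bounded in absolute value by $H:=(n+2)2^L$. Let $\delta$ be the largest power of two not exceeding $1/((m+1)!\,H^{m+1})$, and define
$$K(D):=\{\lambda\in\mathbb R^m_{\ge0}\mid h_D(\lambda)+\delta\|\lambda\|_1\le1\}.$$
This polyhedron grows as $D$ shrinks. Since $H\delta+\delta^2\le1$, it contains the simplex $S_0:=\operatorname{conv}(0,\delta e_1,\dots,\delta e_m)$. If $X\cap D$ is empty, it is the whole orthant.

Otherwise let $\gamma$ be the minimum of $h_D$ on $\Delta:=\{\lambda\ge0\mid\|\lambda\|_1=1\}$. By the minimax theorem, $\gamma\ge0$ exactly if $y(x)\ge0$ for some $x\in\operatorname{conv}(X\cap D)$, that is, exactly if $U(D)>B$. In that case $h_D\ge0$ on the orthant, so $\|\lambda\|_1\le1/\delta$ on $K(D)$.

The number $\gamma$ is the optimum of an LP in $m+1$ variables with integer coefficients bounded by $H$. By Cramer's rule, $\gamma<0$ implies $\gamma\le-\delta$. A minimizer $z$ then satisfies $h_D(z)+\delta\|z\|_1\le0$. As $h_D$ is sublinear, we can add any nonnegative multiple of $z$ to a point of $K(D)$ and stay in $K(D)$. We have shown:

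**Lemma 2.2** *The convex set $K(D)$ contains $S_0$ and grows as $D$ shrinks. If $U(D)>B$, then $K(D)\subseteq[0,1/\delta]^m$. Otherwise there is a vector $z\ne0$ with $K(D)+\mathbb R_{\ge0}z\subseteq K(D)$.*

A maximizer in the definition of $h_D$ provides a separation oracle. Hence the ellipsoid method [12] decides whether $U(D)>B$ with $\mathrm{poly}(d,L)$ such maximizations.

### 2.4 Earlier Reduction Techniques

For $d=1$ and no further rules, a pass takes linear time after sorting [10]. Katriel et al. [14] and Malitsky et al. [17] give incremental versions with sublinear expected time.

CP-based Lagrangian relaxation [25] filters with the multipliers met while the bound is optimized. Sellmann [24] showed that suboptimal multipliers can remove more than optimal ones. Khemmoudj et al. [15] and Boudreault and Quimper [2] search for multipliers that refute particular values. For clauses and unit propagation, Järvisalo and Korhonen [13] prove a conditional quadratic lower bound on testing all assignments.

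Answering many low-dimensional LP queries through a range searching structure is a known technique [19]. It speeds up a single pass, but it does not say which tests to repeat after a fixing. We solve that problem next. The other tools that we borrow are credited where they are used.

## 3 Fast Propagation Algorithms for CKPs

### 3.1 Watched Multipliers

A *watch* consists of a test and a vector $\lambda\ge0$. It *fires* as soon as $\lambda$ lies in the current set $K$ of that test, which may be at once. Thus a watch only asks when the optimum of one fixed linear objective over the remaining part of $X$ has dropped to a threshold. The name follows the watched literals of SAT solvers [20]. The vertex exchange below goes back to Lenstra's method for rounding a polytope [16].

Let $d$ be fixed, let $q$ be the smallest power of two with $q\ge m$, and put
$$\mathcal G:=\Big\{\beta\in\tfrac1q\mathbb Z^{m+1}\ \Big|\ \sum_{k=0}^m\beta_k=1,\ \ 2\le\|\beta\|_\infty\le4\Big\}.$$
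Each test keeps a simplex with vertices $s_0,\dots,s_m\in K$, initially $S_0$. Write $s(\beta):=\sum_k\beta_ks_k$. The test proceeds as follows.

1. Watch all points $s(\beta)\ge0$ with $\beta\in\mathcal G$.
2. When some $s(\beta)$ fires, choose $k$ with $|\beta_k|\ge2$ and replace $s_k$ by $s(\beta)$. Cancel the old watches and return to step 1.
3. After $t^*:=\lfloor\log_2(m!\,\delta^{-2m})\rfloor+1$ exchanges, report that the test fails.

An exchange multiplies the volume of the simplex by $|\beta_k|\ge2$, and the simplex stays inside $K$. Its initial volume is $\delta^m/m!$, so after $t^*$ exchanges its volume exceeds $\delta^{-m}$. By Lemma 2.2, every report is correct.

Conversely, suppose that the test fails, and take $z$ from Lemma 2.2. Write $z=\sum_k\zeta_ks_k$ with $\sum_k\zeta_k=0$, and scale $z$ so that $\|\zeta\|_\infty=3$. Put
$$\beta_k:=\lceil q\zeta_k\rceil/q\quad(1\le k\le m),\qquad\beta_0:=1-\sum_{k\ge1}\beta_k .$$
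The entries of $\alpha:=\beta-\zeta$ sum to 1, and $0\le\alpha_k<1/q$ for $k\ge1$. Hence all entries of $\alpha$ lie in $[0,1]$. It follows that $\beta\in\mathcal G$ and that $s(\beta)=s(\alpha)+z\in K$.

So for a failing test some watch fires immediately, whatever the current simplex is. The exchanges continue until the report is made.

We have $t^*=O(L)$. After $t$ exchanges, all coordinates are multiples of $\delta q^{-t}$ and at most $(4m+4)^t$. They therefore have $O(L)$ bits. This proves:

**Theorem 3.1** *Let $d$ be fixed and $X$ arbitrary. Relaxed consistency can be maintained along a branch with $O(nL)$ watches in total, of which $O(n)$ are active at any time. The watched vectors are dyadic and have $O(L)$ bits. Apart from serving the watches, the time is $O(nL)$.*

### 3.2 Subquadratic Propagation for a Fixed Number of Constraints

Let $X=\{0,1\}^n$. We show how to serve all watches without visiting each of them after every fixing.

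Let $a_j:=(p_j,-W_j)$, where $W_j$ is column $j$, and write $r^+:=\max(r,0)$. Initially,
$$h_D(\lambda)=\lambda\cdot y(0)+\sum_j(\lambda\cdot a_j)^+ .$$
Fixing $x_j=0$ subtracts $(\lambda\cdot a_j)^+$, and fixing $x_j=1$ subtracts $(-\lambda\cdot a_j)^+$. Let $A$ be the multiset of the $2n$ vectors $\pm a_j$. Let $A'\subseteq A$ contain the vectors that belong to the fixings made so far. Every watch then asks to be notified when
$$\sum_{a\in A'}(\lambda\cdot a)^+\ge\theta. \tag{1}$$
The threshold $\theta$ includes the contribution of the test's own assignment. It is constant and is easily computed from $\sum_j(\lambda\cdot a_j)^+$.

#### 3.2.1 A Sparse Nonnegative Factorization

We construct sparse nonnegative vectors $f(a)$ and $g(\lambda)$ such that
$$(\lambda\cdot a)^+=g(\lambda)\cdot f(a)\qquad(a\in A,\ \lambda\ge0). \tag{2}$$
A *cell* is a polytope with $O(1)$ vertices. An affine function *crosses* a cell if it takes both positive and negative values on it. We use two results on $\mathbb R^d$, with the cells clipped to a fixed simplex or box. The constant $\kappa$ depends only on $d$. For constant $r$, both constructions take time $O(k)$.

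- *Cutting lemma* [6]. Given $k$ affine functions, the space can be covered by $\kappa r^d$ cells, each crossed by at most $k/r$ of the functions.
- *Partition theorem* [18]. A set of $k\ge r$ points can be split into at most $r$ classes of at most $4k/r$ points, each enclosed in a cell, so that every affine function crosses at most $\kappa r^{1-1/d}$ of these cells.

For $d=1$ both are immediate. We combine them as in the usual trade-off for range searching. Entries of $f$ and $g$ that are not mentioned are zero, and each recursive call uses fresh indices.

*Small sets.* Regard $k$ given vectors as affine functions on $\Delta$, and apply the cutting lemma. Create an index $(\tau,u)$ for every cell $\tau$ and vertex $u$ of $\tau$. For every vector $a$ that does not cross $\tau$, put $f_{\tau,u}(a):=(u\cdot a)^+$. For each cell, recurse on the vectors that cross it.

Given $\lambda\neq0$, choose one cell $\tau$ containing $\lambda/\|\lambda\|_1$, and write $\lambda=\sum_ug_{\tau,u}(\lambda)\,u$ with nonnegative coefficients. Then continue in the substructure of $\tau$. If $a$ does not cross $\tau$, the numbers $u\cdot a$ have a common weak sign, which gives (2). The other vectors are handled by the recursion.

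The size and construction time satisfy $T(k)\le\kappa r^dT(k/r)+O(k)$. For large $r$ this gives $T(k)=O(k^{d+\varepsilon})$. The vector $g(\lambda)$ has $O(1+\log k)$ nonzero entries.

*The whole set.* Since (2) is homogeneous, we may discard zero vectors, scale the others to $\|a\|_\infty=1$, and merge duplicates. The resulting points lie on $2m$ facets of a cube. These have dimension $d$, and we treat them separately.

A set of at most $n_0:=\max(r,n^{1/(d+1)})$ points is handled as a small set. A larger set is split by the partition theorem. For a point $a$ in the class of cell $\tau$, write $a=\sum_uf_{\tau,u}(a)\,u$ as a convex combination of the vertices of $\tau$. Then recurse on each class.

Given $\lambda$, put $g_{\tau,u}(\lambda):=(\lambda\cdot u)^+$ for the cells that $\lambda$ does not cross, and descend only into the crossed cells. The same sign argument gives (2).

For large $r$, a query visits $O((n/n_0)^{1-1/d+\varepsilon})$ sets. All vectors $f(a)$ together have $O(n\log n+n\,n_0^{d-1+\varepsilon})$ nonzero entries. After adjusting $\varepsilon$, we obtain:

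**Lemma 3.2** *For fixed $d$ and $\varepsilon>0$ there is a nonnegative factorization (2) in which all $f(a)$ together have $O(n^{2-2/(d+1)+\varepsilon})$ nonzero entries, and each $g(\lambda)$ has $O(n^{1-2/(d+1)+\varepsilon})$. The vectors can be computed within the same bounds.*

#### 3.2.2 Counters and Alarms

We maintain the vector of counters $c:=\sum_{a\in A'}f(a)$. By (2), condition (1) reads $g(\lambda)\cdot c\ge\theta$. We also store $\sum_jf(a_j)$, from which the thresholds are computed. Since the counters only grow, we can apply threshold monitoring in the manner of [8, 22].

Consider a watch whose vector $g=g(\lambda)$ has $t$ nonzero entries. It works in phases. A phase begins by computing $\sigma:=\theta-g\cdot c$. If $\sigma\le0$, the watch fires. Otherwise it places an alarm on every counter $k$ with $g_k>0$, at distance $\sigma/(2tg_k)$ above the current value. Each counter keeps its alarms in a heap.

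When an alarm is reached, the watch reads that counter. It adds $g_k$ times the increase since the last reading to a running total, and resets the alarm at the same distance above the new value. The phase ends when the total reaches $\sigma/2$.

While the phase lasts and no alarm is pending, $g\cdot c$ has grown by less than $\sigma/2+t\cdot\sigma/(2t)=\sigma$. So no firing is missed. The work is accounted for as follows.

- Each alarm adds at least $\sigma/(2t)$ to the total. A phase therefore handles at most $t$ alarms and costs $O((t+1)\log n)$.
- Each phase at least halves $\sigma$. As $\sigma$ is a multiple of $2^{-O(L)}$ and at most $2^{O(L)}$, a watch has $O(L)$ phases.
- Each vector enters $A'$ at most once. The number of counter updates is thus at most the total number of nonzero entries of $f$.

Theorem 3.1 and Lemma 3.2 now give:

**Theorem 3.3** *Let $d$ and $\varepsilon>0$ be fixed, and let there be no further rules. Relaxed consistency can be maintained along a branch deterministically in total time $O(n^{2-2/(d+1)+\varepsilon}L^2)$.*

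### 3.3 Propagation with a Network Rule

We use the following result of van den Brand et al. [3, Theorem 1.6]. Consider a network with $e$ arcs, integer demands, polynomially bounded integer capacities and costs, and a cost threshold. Under arc deletions, one can deterministically maintain whether a feasible flow within the threshold exists, in total time $e^{1+o(1)}$.

To turn both kinds of fixings into deletions, replace each item arc $j=(u,u')$ by a new node $j$ of demand 1, and add one unit of supply at $u'$. Insert a unit arc $(u,j)$ that stands for $x_j=1$ and a unit arc $(u',j)$ that stands for $x_j=0$. The integral feasible flows of the two networks correspond, and removing a value now deletes an arc.

For a watch $\lambda$, give the arc $(u,j)$ cost $-\lambda\cdot a_j$, and give all other arcs cost zero. If $L=O(\log n)$, scaling makes these costs polynomially bounded integers. By integrality of minimum cost flows, the watch fires exactly when no flow within a certain threshold remains. So each of the $O(n\log n)$ watches costs $n^{1+o(1)}$ during its lifetime.

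**Theorem 3.4** *For a network rule, fixed $d$ and $L=O(\log n)$, relaxed consistency can be maintained along a branch deterministically in total time $n^{2+o(1)}$.*

### 3.4 An Arbitrary Number of Constraints

The set $\mathcal G$ grows at least exponentially with $d$. For $X=\{0,1\}^n$ we now replace it by polynomially many random points.

Two standard procedures apply to a convex body $K_0$ with $S_0\subseteq K_0\subseteq[0,1/\delta]^m$ that is given by a separation oracle. Each takes $\mathrm{poly}(d,L)$ oracle calls and further operations.

- One can find a point $o$ and an origin-centered ellipsoid $E$ with $o+E\subseteq K_0\subseteq o+RE$, where $R:=2m^2$ [12, Section 4.6].
- One can sample from $K_0$ within any inverse polynomial total variation distance of the uniform distribution [9].

Put $\tau:=1/(2mR)$. Each test runs in epochs. An epoch begins by deciding exactly whether the test fails. If it does not, let $K_0$ be its current set and let
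$$K^+:=o+(1+1/m)(K_0-o).$$
Then $\operatorname{vol}K_0\le\operatorname{vol}K^+\le3\operatorname{vol}K_0$. Draw $M$ independent points from $K^+$, each within distance $\tau/24$ of uniform. The epoch ends as soon as at least $\tau M/5$ of them lie in $K\setminus K_0$, where $K$ is the current set. Truncating the points to $\mathrm{poly}(d,L)$ bits changes their membership in a given convex set with negligible probability, which we include in the error $\tau/24$.

We consider two situations.

*(a) The volume of $K$ is less than $(1+\tau/12)\operatorname{vol}K_0$.* Then a sample lies in $K\setminus K_0$ with probability at most $\tau/12+\tau/24=\tau/8$.

*(b) The test fails.* Take $z$ from Lemma 2.2, scaled to the length of the longest chord of $K_0$ in its direction. Then
$$z\in K_0-K_0\subseteq2RE\subseteq2R(K_0-o).$$
Hence $K_0+[0,\tau z]\subseteq K_0+(K_0-o)/m=K^+$. The set $K_0+[0,\tau z]$ also lies in $K$. It lengthens every chord of $K_0$ parallel to $z$ by a factor of at least $1+\tau$, so its volume is at least $(1+\tau)\operatorname{vol}K_0$. A sample therefore lies in $K\setminus K_0$ with probability at least $\tau/3-\tau/24>\tau/4$.

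We must check that the sets $K$ do not depend on the samples. After each fixing, let the propagator update all tests. It then reports failure if the test for $D$ has failed, and otherwise removes the first value, in a fixed order, that is known to be unsupported. Fix any random bits of the search, and consider the sequence of domains produced by an exact propagator with this order. That sequence is independent of our samples. We analyze the epochs against it, since the actual run follows it until the first error.

The sets of a test are nested. In each epoch we therefore need to control only the last set in situation (a) and the first in situation (b). By Hoeffding's inequality, with probability $1-e^{-\Omega(\tau^2M)}$ the epoch does not end in (a), and it ends at the latest when (b) occurs.

In that event no failure is missed, and each completed epoch increases the volume by a factor of at least $1+\tau/12$. A test thus has $O(t^*/\tau)=\mathrm{poly}(d,L)$ epochs. We abandon a test that exceeds this number. A union bound over all tests and epochs shows that $M=\mathrm{poly}(d,L)$ suffices.

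Starting an epoch costs $n\,\mathrm{poly}(d,L)$. A fixing updates the value of $h$ at $O(nM)$ points, in time $O(m)$ each. Values are removed only after an exact test. We conclude:

**Theorem 3.5** *Let there be no further rules, and let the search see only the domains returned by the propagator. For every constant $c$, relaxed consistency can be maintained along a branch in total time $n^2\,\mathrm{poly}(d,L)$ with probability at least $1-n^{-c}$. A supported value is never removed.*

## 4 Lower Bounds

The *Orthogonal Vectors* problem asks whether two sets of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair, one vector from each set. OVH states that for every $\varepsilon>0$ there is a constant $c$ for which no algorithm, even a randomized one, solves this problem in time $O(N^{2-\varepsilon})$. It follows from the randomized Strong Exponential Time Hypothesis [26].

### 4.1 Filtering and Range Counting

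We state offline *halfspace range counting* in $\mathbb R^d$ in homogeneous coordinates. The input consists of two sets $\Lambda,A\subseteq\mathbb Z^{d+1}$ of $n$ vectors with $L$-bit entries. For every $\lambda\in\Lambda$, we must count the $a\in A$ with $\lambda\cdot a\ge0$. Counting for $A$ and $-A$ also decides whether $\lambda\cdot a=0$ for some pair, which is *Hopcroft's problem*.

#### 4.1.1 From Counting to Filtering

Run the algorithm of Section 3.1 on fixed domains, for all tests in parallel. There are $O(L)$ rounds. Each round needs a sum $\sum_j(\lambda\cdot a_j)^+$ for $O(n)$ vectors $\lambda$. This is the inner product of $\lambda$ with the sum of those $a_j$ that satisfy $\lambda\cdot a_j\ge0$. The latter sums are obtained from $O(L)$ counting problems, by treating each coordinate, sign and bit separately.

#### 4.1.2 From Filtering to Counting

We first show that one pass answers many threshold questions about an LP. Take $n$ *data items* with nonnegative integer profits $p_j$ and weight vectors $W_j$, and let
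$$F(c):=\max\{p\cdot x\mid Wx\le c,\ x\in[0,1]^n\}.$$
Suppose we are given $n$ questions "$F(c_i)\ge z_i$?" with nonnegative integer $c_i$ and $z_i$. Add two copies of the question $(\sum_jW_j,\,0)$. Let the integer $\Gamma\ge1$ bound the entries of all $c_i$, and put
$$B:=\max_iz_i,\qquad\bar C:=\Gamma+1+(B+1)\,d!\,\Gamma^{d+1},\qquad C:=(\bar C,\dots,\bar C).$$
For each question, add a *query item* with weight vector $C-c_i$ and profit $B+1-z_i$.

Including query item $i$ leaves capacity $c_i$. If $F(c_i)\ge z_i$, the inclusion is supported without any other query item. If $F(c_i)<z_i$, Cramer's rule gives $F(c_i)\le z_i-1/(d!\,\Gamma^d)$. The other query items fit only to a total extent of $\Gamma/(\bar C-\Gamma)$, so they contribute less than $1/(d!\,\Gamma^d)$. Hence the inclusion is supported exactly if $F(c_i)\ge z_i$.

Every other value is supported by a selection of data items together with one of the two added query items. None of these supports uses a removed value. So one pass already reaches relaxed consistency, and its result answers all questions.

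Now take a counting instance, without the trivial vector $\lambda=0$. Split $\Lambda$ by sign patterns and flip coordinates so that $\lambda\ge0$. Then split $A$ by the position of the largest entry. This gives $m2^m$ subproblems. If entry 0 of $a=(a_0,\dots,a_d)$ is the largest, then
$$\frac{\lambda\cdot a}{\|\lambda\|_1}=a_0-\sum_{k=1}^d\mu_k(a_0-a_k),\qquad\mu_k:=\frac{\lambda_k}{\|\lambda\|_1}.$$
Vectors with $a_0<0$ are never counted and can be dropped. The others become data items with profit $a_0$ and weights $a_0-a_k\ge0$.

Multiply these data by $\max_\lambda\|\lambda\|_1$. Then each number $p_j-\mu\cdot W_j$ is either nonnegative or at most $-1$. The required count is therefore the increase of
$$G(\mu):=\sum_j(p_j-\mu\cdot W_j)^+$$
when all profits are raised by 1. It suffices to compute $G(\mu)$ within $1/5$ for both profit vectors.

Let $\Gamma_0\ge1$ bound the entries of $\sum_jW_j$. Since $\mu\ge0$, the number $G(\mu)$ is the maximum of $z-\mu\cdot c$ over the convex body
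$$Z:=\{(c,z)\mid c\in[0,\Gamma_0]^d,\ -1\le z\le F(c)\}.$$
This body contains a known unit cube and has diameter $2^{\mathrm{poly}(d,L)}$. Over such a body, a linear function can be maximized within $1/5$ with $\mathrm{poly}(d,L)$ weak membership queries [12, Section 4.3]. A weak query is answered by testing a sufficiently close dyadic point exactly.

We run these maximizations for all $\mu$ in parallel. In each round, we scale the query points and the data by a common power of two to make them integers. The nontrivial membership questions then have the form $F(c_i)\ge z_i$, and one pass answers them all. In total we use $2^d\,\mathrm{poly}(d,L)$ passes on $O(n)$ items with $\mathrm{poly}(d,L)$ bits.

**Theorem 4.1** *Fix $d\ge1$ and $\alpha\ge1$. A filtering pass for $d$ constraints and no further rules can be done in time $n^\alpha\,\mathrm{poly}(L)$ if and only if halfspace range counting in $\mathbb R^d$ can. The "only if" part needs only nonnegative data, and it also holds for algorithms that return the relaxed consistent domains.*

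The exponent $2-2/(d+1)$ in Theorem 3.3 is the classical exponent for Hopcroft's problem and for range counting; see [5]. We do not prove that it is optimal. By Theorem 4.1, a smaller exponent would carry over to both problems on integer inputs.

Chen [7, Theorem 1.18] shows that, under OVH, Hopcroft's problem with $O(\log n)$-bit entries needs time $n^{2-o(1)}$ in some dimension $2^{O(\log^*n)}$. (See [23] for still lower dimensions.) In Chen's dimension, the overhead of our reduction is $n^{o(1)}$.

**Corollary 4.2** *Under OVH, for no $\varepsilon>0$ can a filtering pass or relaxed consistency for multidimensional knapsack constraints be computed in time $n^{2-\varepsilon}\,\mathrm{poly}(d,L)$.*

### 4.2 The Automatic Recording Problem

With a network rule, a single multiplier is already hard. The reason is that a small acyclic graph can read the digits of the multiplier. Our gadget is a variant of the parametric shortest path constructions of Carstensen [4], Mulmuley and Shah [21], and Gajjar and Radhakrishnan [11]. From them we take the recursion with two copies and the use of a shifted start node. Those papers count breakpoints. We use the gadget to encode orthogonality.

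#### 4.2.1 Reading the Digits of a Multiplier

Fix $k\ge1$ and let $b\ge2$. A *digit* is an element of $\{0,\dots,b-1\}$. Put $\eta_t:=(4b)^{-t}$ and $\bar s:=2^kb$. For a digit vector $a=(a_1,\dots,a_t)$ with $t\le k$, define
$$\mu(a):=\sum_{i\le t}\eta_ia_i\in[0,\tfrac14),\qquad\pi(a):=\pi(a')\,a_t\,\pi(a'),$$
where $a'=(a_1,\dots,a_{t-1})$, and $\pi$ of the empty vector is the empty string. The string $\pi(a)$ has length $2^t-1$, and it has $a_i$ at position $2^{i-1}$.

Let $r$ be any digit string of length $2^t-1$, and let $|r|$ be its digit sum. We read $r$ from an integer *start state* $s$ with $0\le s\le\bar s-(2^t-1)b$. The state before position $\ell$ is $s_\ell:=s+r_1+\dots+r_{\ell-1}$. Put
$$\Phi_t(s,r):=\sum_{i=1}^t\eta_i\,s_{2^{i-1}}\,r_{2^{i-1}} .$$
Then $0\le\Phi_t\le\bar s/4$, and
$$\Phi_t(s,\pi(a))=s\,\mu(a)+\Phi_t(0,\pi(a)). \tag{3}$$

Split $r$ at its middle digit as $r=r'xr''$, and let $s'':=s+|r'|+x$. Both $s$ and $s''$ are admissible start states for length $2^{t-1}-1$. With $\rho:=6\bar s/\eta_k$ and $E_0:=0$, define
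$$
\begin{aligned}
E_t(s,r,\mu):={}&\rho\,\big[E_{t-1}(s,r',\mu)+E_{t-1}(s'',r'',\mu)\big]\\
&+2\big[\Phi_{t-1}(s'',r'')-\Phi_{t-1}(s,r')\big]+\eta_tx^2-2\mu x .
\end{aligned}\tag{4}
$$

We claim that, whenever $|\mu-\mu(a)|\le\eta_t/4$,

- $E_t(s,\pi(a),\mu)$ does not depend on $s$, and
- $E_t(s,r,\mu)\ge E_t(s,\pi(a),\mu)+\eta_t/2$ for every $r\ne\pi(a)$.

For $t=0$ there is nothing to show. For $t\ge1$ we have
$$|\mu-\mu(a')|\le(b-1+\tfrac14)\eta_t\le\eta_{t-1}/4,$$
so the induction hypothesis applies to $a'$. Repeating this estimate gives $|\mu|\le1/4$. The second line of (4) therefore has absolute value at most $\bar s/2+b\le\bar s$.

Suppose that $r'$ or $r''$ differs from $\pi(a')$. By both parts of the hypothesis, the first line of (4) exceeds its value for $\pi(a)$ by at least $\rho\,\eta_{t-1}/2\ge3\bar s$. The second line makes up at most $2\bar s$ of this, so the required inequality holds.

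Now let $r'=r''=\pi(a')$. The first line is independent of $s$ and $x$. By (3), the second bracket equals $(|\pi(a')|+x)\,\mu(a')$. Hence
$$E_t=\text{const}+\eta_t(x-\xi)^2,\qquad\xi:=\frac{\mu-\mu(a')}{\eta_t},$$
where the constant depends neither on $s$ nor on $x$. Since $|\xi-a_t|\le1/4$, the digit $a_t$ beats every other digit by at least $\eta_t(9/16-1/16)=\eta_t/2$. This proves the claim.

Form the layered graph with nodes $(\ell,s)$, where $1\le\ell\le2^k$ and $0\le s\le\bar s$. It has an arc $(\ell,s)\to(\ell+1,s+x)$ for each digit $x$ for which the head exists. The source is $(1,0)$, and the last layer is merged into a sink. Source-sink paths correspond to digit strings of length $2^k-1$.

Unrolling (4) expresses $E_k(0,r,\mu)$ as a sum of terms, each of which depends only on one triple $(\ell,s_\ell,r_\ell)$, that is, on one arc. Each term is affine in $\mu$ with nonpositive slope. We can therefore give the arcs integer profits and nonnegative integer weights such that
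$$p(r)-(1-\mu)\,w(r)=-\frac2{\eta_k}E_k(0,r,\mu).$$
With $\nu_a:=1-\mu(a)$, the claim gives:

**Lemma 4.3** *For fixed $k$, this graph has $O(b^2)$ arcs and data of size $b^{O(1)}$. For every vector $a$ of $k$ digits there is $\nu_a\in(0,1]$ such that every path $r\ne\pi(a)$ satisfies*
$$p(r)-\nu_aw(r)\le p(\pi(a))-\nu_aw(\pi(a))-1 .$$

#### 4.2.2 The Reduction

Let $A$ and $V$ be sets of $N$ vectors in $\{0,1\}^{c\log N}$. Cut each vector into $k$ blocks of $\lceil c\log N/k\rceil$ bits, padding with zeros, and regard the blocks as digits. Then $b=O(N^{c/k})$.

For each $v\in V$ take a copy of the graph. For $i=1,\dots,k$, delete from it the arcs at position $2^{i-1}$ whose digit is not orthogonal to the block $v_i$. The path $\pi(a)$ survives in this copy exactly if $a\perp v$.

Identify the sources of all copies, and likewise the sinks. Put $C:=\max_{a\in A}w(\pi(a))$. Add a new source, and join it to the old one by an arc $e_a$ for each $a\in A$. This arc has weight $C-w(\pi(a))$ and profit $-p(\pi(a))$.

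Number the nodes $0,\dots,T$ in topological order, with the two sources first and the sink last. Turn each arc $(u,u')$ into the interval $[u,u')$, and raise its profit by $M(u'-u)$. Here $M:=1+C+\sum_e|p_e|$, with the sum over all arcs. All profits are now positive. Put $B:=MT-1$. This is an ARP with $n=O(N^{1+2c/k})$ intervals and polynomially bounded data.

If $a\perp v$ for some $v\in V$, then $e_a$ together with $\pi(a)$ in copy $v$ has weight $C$ and profit $B+1$. So the inclusion of $e_a$ is never removed.

Suppose that no such $v$ exists. Consider a selection $x\in X$ that contains $e_a$, and the quantity
$$p\cdot x+\nu_a(C-w\cdot x). \tag{5}$$
If $x$ leaves part of $[0,T)$ uncovered, (5) is at most $M(T-1)+(M-1)=B$. Otherwise $x$ consists of $e_a$ and a path $r\ne\pi(a)$ in one copy. By Lemma 4.3, (5) is again at most $MT-1=B$. This inequality extends to the convex hull, so the inclusion of $e_a$ is unsupported.

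Thus one pass tells whether an orthogonal pair exists. If there is none, all $e_a$ are excluded. Then $[0,1)$ cannot be covered, and propagation fails.

Given $0<\varepsilon<1$, take the constant $c$ that OVH provides for $\varepsilon/2$, and choose $k\ge8c/\varepsilon$. Then $n^{2-\varepsilon}=O(N^{2-\varepsilon/2})$.

**Theorem 4.4** *Assume OVH. For every $\varepsilon>0$ there is a constant $\kappa$ such that no algorithm performs a filtering pass in time $O(n^{2-\varepsilon})$ on ARPs with nonnegative data of size at most $n^\kappa$. The same holds for deciding whether propagation to relaxed consistency ends in failure.*

### 4.3 A Single Call for One Knapsack Constraint

Fahle and Sellmann leave open whether time $O(n\log n)$ can be beaten for their bounds $U_1$ and $U_2$ when the reduction is called only once [10, Section 2.4]. We answer this for algebraic computation trees, where profits are real and bounds are not rounded.

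Consider any filter that keeps all values occurring in an improving solution and removes all values whose LP bound is at most $B$. The filters for $U_1$, $U_2$ and $U_3$ of [10] are of this kind.

Take $k$ data items of weight 1 with variable profits $y_1,\dots,y_k>0$. For an integer $r\le k$, the value $F(r)$ is the sum of the $r$ largest profits. Let $\sigma_r$ be that sum for the profits $10,20,\dots,10k$. For $r=1,\dots,k$, add the query items of Section 4.1.2 for the questions $(r,\sigma_r)$ and $(r,\sigma_r+2)$. When one query item is included, the others contribute less than 1 to the LP bound.

Let $Y$ be the set of vectors $y$ for which the filter keeps all inclusions of the first kind and removes all of the second kind. By the two properties of the filter, $Y$ contains every permutation of $(10,\dots,10k)$, and every $y\in Y$ satisfies $|F(r)-\sigma_r|<2$ for all $r$.

The $r$-th largest entry of such a $y$ is then within 4 of $10(k+1-r)$. In particular, no vector in $Y$ has two equal entries. The $k!$ permutations therefore lie in different connected components of $Y$. By Ben-Or's theorem [1], a tree that decides a subset of $\mathbb R^k$ with $N$ components has depth $\Omega(\log N)-O(k)$.

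**Theorem 4.5** *For one knapsack constraint with real profits, every sound filter that is at least as strong as the unrounded LP bound needs algebraic computation trees of depth $\Omega(n\log n)$.*

## 5 Conclusions

For a fixed number of linear constraints, a few watched multipliers per value achieve the filtering power of all multipliers along an entire branch. Without further rules, this makes relaxed consistency subquadratic in $n$. For arbitrarily many constraints, and for network rules with fixed $d$ and polynomially bounded data, the time is essentially quadratic. Under OVH, this cannot be improved even for one pass. The equal cost of filtering and bounding found in [10] therefore does not extend, under OVH, to the full relaxation of the recording problem that motivated it.

Our results are asymptotic. The constants in Section 3.2 grow quickly with $d$, and we have not tested the algorithms in a solver. The best exponent for fixed $d$ remains undetermined; for a single pass it equals that of range counting. It is also open what can be guaranteed per choice point under arbitrary backtracking when $d\ge2$.

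## References

[1] M. Ben-Or. Lower bounds for algebraic computation trees. *Proceedings of STOC*, 80–86, 1983.

[2] R. Boudreault and C.-G. Quimper. Improved CP-based Lagrangian relaxation approach with an application to the TSP. *Proceedings of IJCAI*, 2021.

[3] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg, S. Sachdeva. Almost-linear time algorithms for decremental graphs: min-cost flow and more via duality. arXiv:2407.10830, 2024.

[4] P.J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[5] T.M. Chan and D.W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *Proceedings of SODA*, 2022.

[6] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9:145–158, 1993.

[7] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325, 2018.

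[8] G. Cormode, S. Muthukrishnan, K. Yi. Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms*, 7(2), 2011.

[9] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17, 1991.

[10] T. Fahle and M. Sellmann. Cost based filtering for the constrained knapsack problem. Preprint, University of Paderborn, 2001. Also *Annals of Operations Research*, 115:73–93, 2002.

[11] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *Proceedings of FOCS*, 2019. arXiv:1811.05115.

[12] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. Järvisalo and J.H. Korhonen. Conditional lower bounds for failed literals and related techniques. *Proceedings of SAT*, 2014.

[14] I. Katriel, M. Sellmann, E. Upfal, P. Van Hentenryck. Propagating knapsack constraints in sublinear time. *Proceedings of AAAI*, 2007.

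[15] M.O.I. Khemmoudj, H. Bennaceur, A. Nagih. Combining arc-consistency and dual Lagrangean relaxation for filtering CSPs. *Proceedings of CPAIOR*, 2005.

[16] H.W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[17] Y. Malitsky, M. Sellmann, R. Szymanek. Filtering bounded knapsack constraints in expected sublinear time. *Proceedings of AAAI*, 141–146, 2010.

[18] J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8:315–334, 1992.

[19] J. Matoušek. Linear optimization queries. *Journal of Algorithms*, 14:432–448, 1993.

[20] M.W. Moskewicz, C.F. Madigan, Y. Zhao, L. Zhang, S. Malik. Chaff: engineering an efficient SAT solver. *Proceedings of DAC*, 2001.

[21] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63:253–267, 2001.

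[22] M. Qiao, J. Gan, Y. Tao. Range thresholding on streams. *Proceedings of SIGMOD*, 2016.

[23] B. Saha, Y. Xu, C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.

[24] M. Sellmann. Theoretical foundations of CP-based Lagrangian relaxation. *Proceedings of CP*, 2004.

[25] M. Sellmann and T. Fahle. Constraint programming based Lagrangian relaxation for the automatic recording problem. *Annals of Operations Research*, 118:17–33, 2003.

[26] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
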